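\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmicx,algpseudocode}
\usepackage[ruled]{algorithm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vc}{\operatorname{vc}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\Filter}{\textsc{Filter}}
\newcommand{\Rank}{\textsc{Rank}}

\title{\bfseries Optimal Preprocessing for Bandit Range Searching\\ in General Range Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

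\begin{document}
\maketitle

\begin{abstract}
In range searching, a point set is preprocessed before the query ranges are known. We study this task when the points are the arms of a bandit and a query asks for a near-optimal arm within a range. Earlier work on bandit range searching treated intervals that are given in advance.

For every range space, in the worst case over subsets of its points, we determine up to constant factors the trade-off between the samples drawn in preprocessing and those drawn per query. It is governed by the least $\nu$ for which $\alpha$-nets of size $\nu/\alpha$ always exist. With $Q$ samples per query, accuracy $\eps$, and error probability $\delta$ per query, the optimal preprocessing cost per arm is
\[
\Theta\left(\frac1{\eps^2}\left(\log\frac1\delta+\log\left(1+\frac{\nu}{1+\eps^2Q}\right)\right)\right).
\]
For constant $\eps$ and $\delta$, with no sampling at query time, preprocessing $n$ arms thus costs $\Theta(n)$ for intervals and disks, $\Theta(n\log\log\log n)$ for axis-parallel rectangles, and $\Theta(n\log\log n)$ for boxes and halfspaces in any fixed dimension above three. The algorithm extends to multi-dimensional weights, and it recovers the known hitting-set bounds for intervals without seeing the intervals.
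\end{abstract}

\section{Introduction}

Barman, Krishnamurthy, and Rahul~\cite{BKR} introduced range searching over multi-armed bandits. Each of $n$ points is an arm that can be sampled, its weight is the unknown mean of its samples, and the goal is to find an arm of nearly maximum weight in each query range. For a given collection of intervals with a hitting set of size $\tau$, they showed that $O\left(\frac n{\eps^2}\log\frac{\tau}{\eps\delta}\right)$ samples suffice and that this is tight. They left open the extension to higher-dimensional ranges, such as rectangles.

Their algorithm reads all the intervals before it draws a sample. In the usual form of range searching the order is reversed: the points are preprocessed once, and the ranges come later. This order is also natural for the crowdsourcing application in~\cite{BKR}. A platform screens its workers once, and clients then arrive with their own limits on, say, price and turnaround time. Each client wants a nearly best worker within those limits, with little or no further testing. How much screening is required, and how does the answer depend on the shape of the ranges?

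We answer this question for arbitrary families of ranges. As is common for randomized data structures, we require \emph{each} query to be answered correctly with probability at least $1-\delta$. The query is hidden during preprocessing, and it may be chosen with full knowledge of the weights. Asking instead that all ranges be correct at once would leave no role for geometry. Indeed, $n/2$ disjoint pairs of points on a line then force $\Omega(n\eps^{-2}\log n)$ samples~\cite{CSU}, which is enough to estimate every weight.

\paragraph{Our Contributions and Techniques.}
The answer is expressed through $\alpha$-nets.\footnote{These are usually called $\eps$-nets. We reserve $\eps$ for the accuracy of the answers.} An $\alpha$-net of a point set is a subset that hits every range containing at least an $\alpha$ fraction of the points. The \emph{net constant} $\nu$ is the least number such that every subset of the arms has an $\alpha$-net of size at most $\nu/\alpha$, for every $\alpha$. Given a budget of $Q$ samples per query, write
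\begin{equation}\label{eq:Lambda}
\Lambda(\nu):=\log\frac1\delta+\log\left(1+\frac{\nu}{1+\eps^2Q}\right).
\end{equation}

\begin{itemize}
\item[(i)] In every range space, $O\left(\frac n{\eps^2}\Lambda(\nu)\right)$ preprocessing samples suffice (Theorem~\ref{thm:rank} and Corollary~\ref{cor:upper}). For $Q=0$ the preprocessing outputs a single ranking of the arms, and a query returns the top-ranked arm in its range. Hence any classical range-maximum data structure can serve the queries.
\item[(ii)] In every range space, this bound is optimal in the worst case over subsets of the arms (Theorem~\ref{thm:main}). This holds for all $Q\le n/(200\eps^2)$, that is, until a query can afford to sample every arm about $\eps^{-2}$ times.
\item[(iii)] We obtain tight trade-offs for the geometric classes in Table~\ref{tab} (Corollary~\ref{cor:geometry}). Preparing for an unknown disk costs no more, up to a constant factor, than finding one best arm. Preparing for an unknown rectangle costs an additional term of order $n\eps^{-2}\log\log\log n$.
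\item[(iv)] With $d$-dimensional weights, $O\left(\frac n{\eps^2}\log\frac{\nu w}{\eps^d\delta}\right)$ samples suffice to answer at once all the queries in an unknown family of \emph{width} $w$ (Theorem~\ref{thm:pareto}). Intervals with a hitting set of size $\tau$ have $\nu=1$ and $w\le2\tau$. Both upper bounds of~\cite{BKR} therefore hold for an algorithm that is told only $\tau$.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{l|c|c|c}
Ranges & $\nu_n$ & $\eps^2P$ when $Q=0$ & $\eps^2Q$ when $\eps^2P=Cn$\\ \hline
Intervals, halfplanes, disks, halfspaces in $\RR^3$ & $1$ & $n$ & $0$\\
Axis-parallel boxes in $\RR^2$ or $\RR^3$ & $\log\log n$ & $n\log\log\log n$ & $\log\log n$\\
Boxes or halfspaces in $\RR^D$, fixed $D\ge4$ & $\log n$ & $n\log\log n$ & $\log n$\\
Convex sets in $\RR^2$ & $n$ & $n\log n$ & $n$
\end{tabular}
\caption{Orders of the optimal preprocessing cost $P$ and query cost $Q$, for constant $\delta$ and a large constant $C$. Here $\nu_n$ is the order of the largest net constant of an $n$-point set.}
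\label{tab}
\end{table}

The difficulty is that a large range contains many poor arms that look good by chance. Ruling out all of them takes about $\eps^{-2}\log n$ samples for each arm that looks good. Our algorithm instead resolves a random subset of the arms recursively. A range that contains a certified arm of this subset needs no more attention. Among the other arms, we defer those that crowd into a range with no certified arm. Each such range then retains only about $\nu$ candidates, so a test with about $\eps^{-2}\log\nu$ samples per arm protects it. Few arms are deferred, because otherwise a union of few ranges would contain many good arms while nearly avoiding the random subset. The net constant makes this unlikely by bounding the VC-dimension of such unions.

The lower bound starts from a set of $m$ arms that is shattered by unions of $s$ ranges, and makes a random half of these arms good. The bad half is covered by $s$ ranges that contain no good arm. Therefore a typical good arm may turn out to be the only good one among about $m/s$ arms of the query. To be recognized there, it needs about $\eps^{-2}\log(m/s)$ samples.

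\paragraph{Related Work.}
The closest work is~\cite{BKR}, which builds on the skyline algorithm of Cheu, Sundaram, and Ullman~\cite{CSU}. Scarlett, Bogunovic, and Cevher~\cite{SBC} study best-arm identification in overlapping groups. In all three papers the groups are known while the samples are drawn. A single known range gives ordinary best-arm identification, whose complexity is $\Theta(n\eps^{-2}\log\frac1\delta)$~\cite{EMM,MT}. We know of no earlier preprocessing--query trade-off for this problem.

Several of our ingredients are borrowed. Solving a random subproblem in order to prune the rest goes back to~\cite{CS,KKT}, and Chen, Gupta, and Li~\cite{CGL} brought this idea to bandits. Tests of increasing length appear in median elimination~\cite{EMM} and in the streaming algorithms of Assadi and Wang~\cite{AW}. Simchowitz, Jamieson, and Recht~\cite{SJR} showed that a best arm must itself be sampled logarithmically often. Our lower bound forces this cost on many arms at once. A related question, namely when noisy Boolean queries incur a logarithmic overhead, is studied in~\cite{FRPU,GLX}.

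Nets were introduced by Haussler and Welzl~\cite{HW}. The bounds on their sizes that we use are all known~\cite{MSW,Mat,AES,PT,BS}. The link between large nets and sets shattered by unions appears in~\cite{KMP,CMK}.

\medskip\noindent
\emph{Naive Algorithms:} Estimating every weight gives $Q=0$ with $O\left(\frac n{\eps^2}\log\frac n\delta\right)$ samples. Running the algorithm of~\cite{BKR} on all intervals does no better, since then $\tau=\Theta(n)$. Finding a best arm separately in each canonical subset of a range tree also loses a factor of at least $\log n$. At the other extreme, one can skip preprocessing and spend $O\left(\frac n{\eps^2}\log\frac1\delta\right)$ samples on each query.

\section{Notation and Preliminaries}\label{sec:prelim}

A \emph{range space} $(X,\cR)$ consists of a set $X$ of $n$ arms and a known family $\cR$ of subsets of $X$, called ranges. We assume that $X\in\cR$, as is the case for all the geometric classes above. A subset $Y\subseteq X$ is itself a range space, whose ranges are the \emph{traces} $R\cap Y$ for $R\in\cR$. Each arm $a$ yields independent samples from an unknown distribution on $[0,1]$, whose mean $\mu_a$ is the \emph{weight} of $a$. An arm $a\in R$ is \emph{$\eps$-optimal} for $R$ if $\mu_a\ge\mu_b-\eps$ for all $b\in R$. Throughout, $\eps,\delta\in(0,1/8]$ and logarithms are natural. Constants are absolute, except that in Corollary~\ref{cor:geometry} they may depend on the class of ranges.

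\begin{definition}[Scheme]
A $(P,Q)$-scheme is an algorithm with two phases. It first samples arms adaptively. It then receives a nonempty range $R$, may sample further, and returns an arm of $R$. For all arm distributions and every fixed nonempty $R\in\cR$, the two phases must draw at most $P$ and $Q$ samples in expectation, respectively, and the returned arm must be $\eps$-optimal for $R$ with probability at least $1-\delta$.
\end{definition}

Given $\eps$, $\delta$, and $Q$, let $P^*(X)$ be the infimum of those $P$ for which a $(P,Q)$-scheme exists. Our algorithms meet their budgets in every execution. Replacing $\delta$ by $\delta/q$ makes a scheme correct on any $q$ queries simultaneously, provided they are chosen independently of its samples and random choices.

\paragraph{Nets and Unions.}
For nonempty $Y\subseteq X$ and $\alpha\in(0,1]$, a set $N\subseteq Y$ is an \emph{$\alpha$-net} of $Y$ if it meets every range $R$ with $|R\cap Y|\ge\alpha|Y|$.

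\begin{definition}[Net constant]
The net constant $\nu$ of $(X,\cR)$ is the least number such that, for all $\alpha\in(0,1]$, every nonempty $Y\subseteq X$ has an $\alpha$-net of size at most $\nu/\alpha$.
\end{definition}

We have $1\le\nu\le n$, and passing to a subset of $X$ does not increase $\nu$. Our algorithms can use any upper bound on $\nu$ in its place.

A family \emph{shatters} $Y$ if every subset of $Y$ is the trace of a member of the family. The VC-dimension $\vc(\cdot)$ is the largest size of a shattered set. By the Sauer--Shelah lemma, a family of VC-dimension at most $v$ has at most $(em/v)^v$ traces on a set of $m\ge v$ points. Let $\cR^{\cup s}$ be the family of unions of at most $s$ ranges. The following auxiliary fact is proved in Appendix~\ref{app}.

\begin{proposition}\label{prop:unions}
There is a constant $C_0$ such that, in every range space, (i) $\vc(\cR^{\cup s})\le4\nu s$ for all $s\ge1$, and (ii) $\vc(\cR^{\cup s})\ge\nu s/C_0$ for some $s\ge1$.
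\end{proposition}

\paragraph{Multi-Dimensional Weights.}
When the samples lie in $[0,1]^d$, the weights are vectors. Inequalities between vectors, including strict ones, are meant in every coordinate, and $\one$ is the all-ones vector. Following~\cite{BKR}, a set $T\subseteq R$ is \emph{$\eps$-Pareto optimal} for $R$ if (a) each $b\in R$ has some $a\in T$ with $\mu_a\ge\mu_b-\eps\one$, and (b) no $a\in T$ and $b\in R$ satisfy $\mu_b\ge\mu_a+\eps\one$.

\begin{definition}[Width]
For an integer $w\ge1$, a family $\cF\subseteq\cR$ has width at most $w$ if the union of any subfamily $\cF'\subseteq\cF$ equals the union of at most $w$ members of $\cF'$.
\end{definition}

A single range has width $1$. A family of intervals with a hitting set of size $\tau$ has width at most $2\tau$: among the intervals of $\cF'$ through each hitting point, keep one that reaches farthest left and one that reaches farthest right.

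\section{Preprocessing with Single-Dimensional Weights}\label{sec:single}

We first develop a subroutine that compares arms with one threshold, and then use it to rank the arms. The subroutine is needed again in Section~\ref{sec:multi}, so we state it for weights of any dimension $d$.

\subsection{Filtering Against a Threshold}

The subroutine has four parameters: a threshold $\theta\in\RR^d$, a gap $\eta\in(0,1]$, a confidence parameter $\rho\in(0,1/2]$, and an integer $k\ge1$. Call an arm $a$ \emph{high} if $\mu_a\ge\theta+\eta\one$, and \emph{low} if the inequality $\mu_a\ge\theta$ fails. The subroutine outputs an ordered list of arms. Each high arm is likely to be listed, and few of the first $k$ listed arms of a given range are likely to be low. If a list has fewer than $k$ arms of a range, then the ``first $k$'' are all of them.

Let $K:=\max\{1,4\nu/k\}$. For each depth $j\ge0$, define
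\[
\rho_j:=\frac{\rho}{4^j},\qquad g_j:=\frac{10^5kK}{\rho_j},\qquad \gamma_j:=\frac{k\rho_j}{g_j},\qquad \theta_j:=\theta+\frac{\eta}{j+2}\one,\qquad r_j:=\frac{\eta}{2(j+2)(j+3)}.
\]
Note that $\gamma_j=\rho_j^2/(10^5K)$, so $\gamma_{j+1}=\gamma_j/16$.

A \emph{depth-$j$ test} of arm $a$ computes the average $\widehat\mu$ of $\lceil\log(2d/\gamma_j)/(2r_j^2)\rceil$ fresh samples. The arm \emph{passes} if $\widehat\mu\ge\theta_j$. The test is \emph{accurate} if $\|\widehat\mu-\mu_a\|_\infty\le r_j$. By Hoeffding's inequality, it is inaccurate with probability at most $\gamma_j$. The tests have two properties.
\begin{itemize}
\item[(T1)] A high arm passes every accurate test, and a low arm fails every accurate test. This is because $\theta_j+r_j\one\le\theta+\eta\one$ and $\theta_j-r_j\one\ge\theta$.
\item[(T2)] An arm $a$ that passes an accurate depth-$j$ test passes every accurate test of depth $i>j$. This is because $\mu_a\ge\theta_j-r_j\one=\theta_{j+1}+r_j\one\ge\theta_i+r_i\one$.
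\end{itemize}

\begin{algorithm}[h]
\small
\caption{$\Filter(A,j)$, with parameters $(\theta,\eta,\rho,k)$}
{\bf Input:} A set of arms $A\subseteq X$ and a depth $j$. \quad {\bf Output:} An ordered list of arms from $A$.
\begin{algorithmic}[1]
\State Let $m=|A|$. If $m=0$, return the empty list
\State Draw a uniformly random set $G\subseteq A$ of size $\lfloor m/8\rfloor$, and set $W=\Filter(G,j+1)$
\State Give each arm of $A\setminus G$ a depth-$j$ test. Let $Z$ be the set of arms that pass, and let $B=\emptyset$
\While{some range $R$ has $|R\cap W|<k$ and $|R\cap Z|>g_j$}
\State Move the arms of $R\cap Z$ from $Z$ to $B$ \Comment{These arms are deferred}
\EndWhile
\State Give each arm of $Z$ a second depth-$j$ test. Let $Z'$ list the arms that pass, in any order
\State If $|B|\le m/8$, set $W'=\Filter(B,j+1)$. Otherwise the call \emph{overflows}, and $W'$ lists $B$ in any order
\State \Return the concatenation of $W$, $Z'$, and $W'$
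\end{algorithmic}
\end{algorithm}

The calls at any one depth have disjoint inputs, so each arm takes at most two tests per depth. Also, an input arm is missing from the output only if it has failed a test. The next lemma is the only step of the analysis that uses the net constant.

\begin{lemma}\label{lem:overflow}
For every $A$ and $j$, the call $\Filter(A,j)$ overflows with probability at most $2\rho_j$.
\end{lemma}

\begin{proof}
If $m\le g_j$, then $B$ stays empty. So assume that $m>g_j\ge10^5/\rho_j$.

For each arm of $A$ and each depth $i\ge j$, draw in advance the samples for two depth-$i$ tests, to be used if the algorithm asks for them. Call an arm \emph{stable} if it would pass both tests at every depth $i>j$, and let $S$ be the set of stable arms. The set $S$ is independent of $G$. A stable arm fails no test during $\Filter(G,j+1)$, so
\begin{equation}\label{eq:stable}
S\cap G\subseteq W.
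\end{equation}
Let $s:=\lfloor m/g_j\rfloor\ge1$, and consider two events.
\begin{itemize}
\item[$\mathcal E_1$:] At most $m/16$ unstable arms pass their first depth-$j$ test.
\item[$\mathcal E_2$:] Every $U\in\cR^{\cup s}$ with $|U\cap S|\ge m/16$ satisfies $|U\cap S\cap G|>m/288$.
\end{itemize}

If an unstable arm passes its first depth-$j$ test, then by (T2) either this test or one of its deeper tests is inaccurate. For a fixed arm, this has probability at most $\gamma_j+2\sum_{i>j}\gamma_i\le2\gamma_j$. By Markov's inequality, $\mathcal E_1$ fails with probability at most $32\gamma_j\le\rho_j$.

For $\mathcal E_2$, condition on $S$. Proposition~\ref{prop:unions}(i) gives $\vc(\cR^{\cup s})\le4\nu m/g_j\le m/10^5$. Hence the number of traces of $\cR^{\cup s}$ on $A$, and so also on $S$, is at most $(10^5e)^{m/10^5}\le e^{m/7000}$. Fix a trace $U\cap S$ of size at least $m/16$. Since $|G|\ge m/9$, the hypergeometric variable $|U\cap S\cap G|$ has mean at least $m/144$. The Chernoff bound holds for sampling without replacement~\cite{Hoe}, so this variable is at most $m/288$ with probability at most $e^{-m/1152}$. Thus $\mathcal E_2$ fails with probability at most
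\[
e^{m/7000-m/1152}\le e^{-m/2000}\le e^{-50/\rho_j}\le\rho_j.
\]

Suppose that both events hold and that $|B|>m/8$. Each iteration of the loop moves more than $g_j$ arms, so there are at most $s$ iterations. Let $U\in\cR^{\cup s}$ be the union of the ranges used in them. Since $B\subseteq U$, event $\mathcal E_1$ gives $|U\cap S|\ge m/8-m/16=m/16$. Each range used has fewer than $k$ arms of $W$, so \eqref{eq:stable} gives
\[
|U\cap S\cap G|\le|U\cap W|<ks\le m/10^5.
\]
This contradicts $\mathcal E_2$.
\end{proof}

\begin{lemma}\label{lem:filter}
For every $A\subseteq X$, the call $\Filter(A,0)$ has the following properties.
\begin{itemize}
\item[(a)] It draws $O\left(\frac{|A|}{\eta^2}\log\frac{dK}{\rho}\right)$ samples.
\item[(b)] Each high arm of $A$ is listed with probability at least $1-\rho$.
\item[(c)] For each range $R$, the expected number of low arms among the first $k$ listed arms of $R$ is at most $6k\rho$.
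\item[(d)] If $k=1$ and $\cF\subseteq\cR$ has width at most $w$, then with probability at least $1-6w\rho$ no range of $\cF$ has a low arm as its first listed arm.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The inputs of the depth-$j$ calls have total size at most $4^{-j}|A|$. A depth-$j$ test draws $O\big(\eta^{-2}(j+3)^4(j+\log(dK/\rho))\big)$ samples. Summing over $j$ gives the bound.

(b) By (T1), a high arm is lost only if one of its tests is inaccurate. This has probability at most $2\sum_j\gamma_j\le\rho$.

(c) We prove the bound $6k\rho_j$ for $\Filter(A,j)$, for all $j$, by induction on $|A|$. The case $A=\emptyset$ is trivial. Each recursive call uses fresh samples, so the induction hypothesis applies to it conditionally on its input. Split the first $k$ listed arms of $R$ according to the part of the output that contains them.

Those in $W$ are among the first $k$ arms of $R$ in $W$. They contribute at most $6k\rho_{j+1}$ to the expectation.

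Some can lie in $Z'$ only if $|R\cap W|<k$, and then $|R\cap Z|\le g_j$ when the loop ends. The second tests are independent of $W$ and $Z$, and a low arm passes with probability at most $\gamma_j$. So $Z'$ contributes at most $g_j\gamma_j=k\rho_j$.

Those in $W'$ are among the first $k$ arms of $R$ in $W'$. Executions without overflow contribute at most $6k\rho_{j+1}$. By Lemma~\ref{lem:overflow}, executions with overflow contribute at most $2k\rho_j$. The total is at most $12k\rho_{j+1}+3k\rho_j=6k\rho_j$.

(d) We prove by the same induction that $\Filter(A,j)$ fails with probability at most $6w\rho_j$. The two recursive calls and the overflow account for at most $12w\rho_{j+1}+2\rho_j$. The remaining possibility is that a range of $\cF$ misses $W$ and contains a low arm of $Z'$. The union of the ranges of $\cF$ that miss $W$ is the union of at most $w$ of them. It therefore has at most $wg_j$ arms of $Z$ when the loop ends. The probability that a low one among these passes its second test is at most $wg_j\gamma_j=w\rho_j$. The total is at most $6w\rho_j$.
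\end{proof}

\subsection{Ranking the Arms}

We could now group the arms by estimated weight and filter each group. A union bound over the roughly $1/\eps$ groups would add a term $\log\frac1\eps$ to the cost. Algorithm $\Rank$ avoids this term by refining the estimates in rounds. It limits how far the label of an arm can rise in one round, so that only a constant number of groups per round matter to a given range.

\begin{algorithm}[h]
\small
\caption{$\Rank$}
{\bf Input:} A range space $(X,\cR)$, parameters $\eps,\delta$, and an integer $k\ge1$. \quad {\bf Output:} A ranking of $X$.
\begin{algorithmic}[1]
\State Set $T=\lceil\log_2(4/\eps)\rceil$, $A_0=X$, and $\ell_0(a)=0$ for all $a\in X$
\For{$t=1,\dots,T$}
\State Set $\eta_t=2^{-t}$ and $\delta_t=2^{t-T}\delta/150$
\State For each $a\in A_{t-1}$, let $\widehat\mu_a$ be the average of $\lceil\log(2/\delta_t)/(2\eta_t^2)\rceil$ fresh samples
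\State Give each $a\in A_{t-1}$ the label $\ell_t(a)=\min\big\{\eta_t(\lfloor\widehat\mu_a/\eta_t\rfloor-2),\ \ell_{t-1}(a)+8\eta_t\big\}$ \label{line:label}
\State For each label $\theta$, set $L_{t,\theta}=\Filter(\{a\in A_{t-1}:\ell_t(a)=\theta\},0)$ with parameters $(\theta,\eta_t,\delta_t,k)$
\State Let $A_t$ be the set of arms in the lists $L_{t,\theta}$
\EndFor
\State \Return the lists $L_{T,\theta}$ in decreasing order of $\theta$, followed by $X\setminus A_T$ in any order
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:rank}
Algorithm $\Rank$ draws $O\left(\frac n{\eps^2}\left(\log\frac1\delta+\log\left(1+\frac\nu k\right)\right)\right)$ samples. For every nonempty range $R$, with probability at least $1-\delta$, one of the first $k$ arms of $R$ in the ranking is $\eps$-optimal for $R$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:filter}(a), round $t$ draws $O\big(n4^t(\log(K/\delta)+T-t)\big)$ samples. The sum over $t\le T$ is $O(n4^T\log(K/\delta))$, as claimed.

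Fix $R$, and let $a^*\in R$ have the largest weight $\mu^*$ in $R$. We consider two events. The first is that
\begin{equation}\label{eq:track}
a^*\in A_t\quad\text{and}\quad\ell_t(a^*)>\mu^*-4\cdot2^{-t}
\end{equation}
for all $0\le t\le T$. This holds for $t=0$. Suppose it holds for $t-1$. Then, for $a^*$, the second term of the minimum in Line~\ref{line:label} exceeds $\mu^*$. With probability at least $1-\delta_t$ we have $|\widehat\mu_{a^*}-\mu^*|\le\eta_t$, and then $\mu^*-4\eta_t<\ell_t(a^*)\le\mu^*-\eta_t$. In that case $a^*$ is high for its group, and by Lemma~\ref{lem:filter}(b) it is listed with probability at least $1-\delta_t$. So the first event fails with probability at most $2\sum_t\delta_t$.

All labels in round $t$ are multiples of $\eta_t$. Call the twelve multiples of $\eta_t$ in $(\mu^*-4\eta_t,\mu^*+8\eta_t]$ \emph{critical} for round $t$. Call an arm $a$ a \emph{decoy} if, for some round $t$ and some critical $\theta$, it is among the first $k$ arms of $R$ in $L_{t,\theta}$ and has $\mu_a<\theta$. The critical values are not random, so Lemma~\ref{lem:filter}(c) bounds the expected number of decoys by $72k\sum_t\delta_t$. The second event is that there are fewer than $k$ decoys. By Markov's inequality, it fails with probability at most $72\sum_t\delta_t$. Since $\sum_t\delta_t\le\delta/75$, both events hold with probability at least $1-\delta$. Assume from now on that they do.

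We claim that every $a\in R\cap A_T$ with $\ell_T(a)>\mu^*$ is a decoy. Let $t\ge1$ be the first round in which $\theta:=\ell_t(a)$ exceeds $\mu^*$. Line~\ref{line:label} gives $\theta\le\mu^*+8\eta_t$, so $\theta$ is critical. Every arm of $R$ has weight below $\theta$, so the first $k$ arms of $R$ in $L_{t,\theta}$ are decoys. As there are fewer than $k$ decoys, this list has fewer than $k$ arms of $R$, and all of them are decoys. The arm $a$ is one of them, which proves the claim.

Now suppose that none of the first $k$ arms of $R$ in the ranking is $\eps$-optimal. Then there are exactly $k$ of them, and all precede $a^*$. Let $a$ be any one of them. By \eqref{eq:track}, we have $a\in A_T$ and
\[
\ell_T(a)\ge\ell_T(a^*)>\mu^*-4\eta_T\ge\mu^*-\eps>\mu_a.
\]
If $\ell_T(a)>\mu^*$, then $a$ is a decoy by the claim. Otherwise $\ell_T(a)$ is critical for round $T$, and $a$ is among the first $k$ arms of $R$ in its list, so again $a$ is a decoy. This gives $k$ decoys, a contradiction.
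\end{proof}

\begin{corollary}\label{cor:upper}
For every range space and every $Q\ge0$, we have $P^*(X)=O\left(\frac n{\eps^2}\Lambda(\nu)\right)$.
\end{corollary}

\begin{proof}
Median elimination~\cite{EMM} finds an $\eps/2$-optimal arm among $k$ arms, with probability at least $1-\delta/2$, using at most $C_1k\eps^{-2}\log\frac1\delta$ samples for some constant $C_1$. Set $k:=\max\{1,\lfloor\eps^2Q/(C_1\log\frac1\delta)\rfloor\}$, and preprocess by running $\Rank$ with parameters $\eps/2$, $\delta/2$, and $k$. If $k=1$, answer a query $R$ with its first arm. Otherwise, run median elimination on its first $k$ arms. This draws at most $Q$ samples, and the answer is $\eps$-optimal with probability at least $1-\delta$. Finally, $1+\eps^2Q=O(k\log\frac1\delta)$, so $\log(1+\nu/k)=O(\Lambda(\nu))$.
\end{proof}

The running time is polynomial in $|\cR|$ and the number of samples. In bounded VC-dimension, $|\cR|$ is polynomial in $n$.

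\section{Preprocessing with Multi-Dimensional Weights}\label{sec:multi}

For vector weights we use one round of grouping and filtering. We prove a simultaneous guarantee for any family of bounded width; the per-query guarantee is the case $w=1$.

Let $\eta:=\eps/5$. For $v\in[0,1]^d$, let $\lfloor v\rfloor_\eta$ be the result of rounding each coordinate down to a multiple of $\eta$. This vector takes at most $M:=(\lfloor1/\eta\rfloor+1)^d$ values. Set $\rho:=\delta/(8Mw)$.

\begin{algorithm}[h]
\small
\caption{Preprocessing and queries for $d$-dimensional weights}\label{alg:pareto}
{\bf Input:} A range space $(X,\cR)$, parameters $\eps,\delta$, and an integer $w\ge1$.
\begin{algorithmic}[1]
\State For each $a\in X$, let $\widehat\mu_a$ be the average of $\lceil\log(2d/\rho)/(2\eta^2)\rceil$ samples, and set $\ell(a)=\lfloor\widehat\mu_a\rfloor_\eta-2\eta\one$
\State For each label $\theta$, store $L_\theta=\Filter(\{a:\ell(a)=\theta\},0)$, computed with parameters $(\theta,\eta,\rho,1)$
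\Statex {\bf On a query $R$:}
\State Call a label $\theta$ \emph{present} if $L_\theta$ contains an arm of $R$
\State \Return the first arm of $R$ in $L_\theta$, for each present label $\theta$ that is maximal among the present labels
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:pareto}
Algorithm~\ref{alg:pareto} draws $O\left(\frac n{\eps^2}\log\frac{\nu w}{\eps^d\delta}\right)$ samples in preprocessing and none at query time. For every $\cF\subseteq\cR$ of width at most $w$, with probability at least $1-\delta$ it returns an $\eps$-Pareto optimal set for every $R\in\cF$.
\end{theorem}

\begin{proof}
The sample bound follows from Lemma~\ref{lem:filter}(a), since $\log(dM)=O(d\log\frac1\eps)$.

Partition the arms into at most $M$ classes according to $\lfloor\mu_a\rfloor_\eta$. In each class, choose an inclusion-minimal subset that meets every range of $\cF$ meeting the class. By minimality, each chosen arm lies in a range of $\cF$ that contains no other chosen arm of its class. None of these ranges can be dropped from their union, so at most $w$ arms are chosen per class.

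Fix a chosen arm $h$. With probability at least $1-\rho$ we have $\|\widehat\mu_h-\mu_h\|_\infty\le\eta$, and then
\begin{equation}\label{eq:label}
\mu_h-4\eta\one<\ell(h)\le\mu_h-\eta\one.
\end{equation}
In that case $h$ is high for its group, and it is listed with probability at least $1-\rho$. We also apply Lemma~\ref{lem:filter}(d) to each of the at most $M$ lists. With probability at least $1-2Mw\rho-6Mw\rho=1-\delta$, both of the following hold. First, every chosen arm is listed and satisfies \eqref{eq:label}. Second, every arm $a$ returned for a range of $\cF$ satisfies $\mu_a\ge\ell(a)$.

Assume this, and let $b\in R\in\cF$. Some chosen arm $h\in R$ is in the class of $b$. Its label is present, and $\ell(h)>\mu_h-4\eta\one>\mu_b-\eps\one$. Some maximal present label is at least $\ell(h)$, and the arm $a$ returned for it has $\mu_a\ge\ell(a)>\mu_b-\eps\one$. This proves condition (a). If a returned arm $a$ had $\mu_b\ge\mu_a+\eps\one$, then $\ell(h)>\mu_a\ge\ell(a)$, contrary to the maximality of $\ell(a)$. This proves condition (b).
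\end{proof}

For intervals we have $\nu=1$, since every $\lceil\alpha|Y|\rceil$-th point of $Y$, in sorted order, gives an $\alpha$-net. With $w=2\tau$, Theorem~\ref{thm:pareto} gives $O\left(\frac n{\eps^2}\log\frac\tau{\eps^d\delta}\right)$ samples. This equals the worst-case lower bound proved in~\cite{BKR} for algorithms that know the intervals.

\section{Lower Bound for Preprocessing}\label{sec:lower}

We return to scalar weights. Write $\kl(p,q)$ for the relative entropy of $\Ber(p)$ with respect to $\Ber(q)$. For $H\subseteq X$, let $\PP_H$ and $\EE_H$ refer to the instance in which the arms of $H$ have distribution $\Ber(\frac12+\eps)$ and all other arms have distribution $\Ber(\frac12-\eps)$. In either direction, the relative entropy between these two distributions is $2\eps\log\frac{1+2\eps}{1-2\eps}\le16\eps^2$.

We use the standard change-of-measure inequality~\cite[Lemma~1]{KCG}. Suppose that $H$ and $H'$ differ only in the arm $a$. Consider a sampling procedure that stops almost surely, and let $N_a$ be the number of samples it draws from $a$. Then every event $\mathcal E$ determined by its execution satisfies
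\begin{equation}\label{eq:change}
16\eps^2\,\EE_H[N_a]\ \ge\ \kl\big(\PP_H(\mathcal E),\PP_{H'}(\mathcal E)\big).
\end{equation}

\subsection{General Range Spaces}

The dependence on $\delta$ comes from the best-arm lower bound of Mannor and Tsitsiklis~\cite{MT}. We include the short proof to fix the constants.

\begin{lemma}\label{lem:delta}
If $n\ge2$ and $Q\le n/(200\eps^2)$, then $P^*(X)\ge\frac n{400\eps^2}\log\frac1\delta$.
\end{lemma}

\begin{proof}
Run a $(P,Q)$-scheme on the query $X$. Under $\PP_\emptyset$, at least $n-1\ge n/2$ arms are each returned with probability at most $1/2$. Such an arm $a$ is returned with probability at least $1-\delta$ under $\PP_{\{a\}}$. By \eqref{eq:change},
\[
16\eps^2\EE_\emptyset[N_a]\ge\kl(\tfrac12,1-\delta)\ge\tfrac12\log\tfrac1{4\delta}\ge\tfrac16\log\tfrac1\delta.
\]
Thus $P+Q\ge\frac n{192\eps^2}\log\frac1\delta$. Since $\log\frac1\delta\ge2$, we also have $Q\le\frac n{400\eps^2}\log\frac1\delta$, and the lemma follows.
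\end{proof}

\begin{lemma}\label{lem:shatter}
Suppose that $\cR^{\cup s}$ shatters a set $Y\subseteq X$ of $m\ge1$ arms. Then, for every $Q\ge0$,
\[
P^*(X)\ \ge\ \frac m{44\eps^2}\left(\log\frac{m}{s(1+\eps^2Q)}-24\right).
\]
\end{lemma}

\begin{proof}
Fix a $(P,Q)$-scheme. For $H\subseteq Y$ and $a\in Y\setminus H$, let $t(H,a)$ be the expected number of preprocessing samples of $a$ under $\PP_{H\cup\{a\}}$. This number does not depend on the query.

Fix $H$. Since $Y$ is shattered, $Y\setminus H$ is covered by at most $s$ nonempty ranges that miss $H$. Let $R$ be one of them, and run the scheme on the query $R$. For $a\in R\cap Y$, let $\mathcal E_a$ be the event that the scheme returns $a$ or requests more than $\eps^{-2}$ samples of $a$ in the query phase. In an execution with $q$ query samples, at most $1+\eps^2q$ of these events occur. Therefore
\begin{equation}\label{eq:few}
\sum_{a\in R\cap Y}\PP_H(\mathcal E_a)\le1+\eps^2Q.
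\end{equation}

Under $\PP_{H\cup\{a\}}$, the arm $a$ is the only $\eps$-optimal arm of $R$, so $\mathcal E_a$ has probability at least $3/4$. Halt the scheme just before it would exceed $\eps^{-2}$ query samples of $a$. The halted execution still determines $\mathcal E_a$. Under $\PP_{H\cup\{a\}}$, it draws at most $t(H,a)+\eps^{-2}$ samples of $a$ in expectation. Using \eqref{eq:change} and the inequality $\kl(p,p')\ge p\log(1/p')-\log2$, we get
\[
16\eps^2t(H,a)+16\ \ge\ \tfrac34\log\frac1{\PP_H(\mathcal E_a)}-\log2.
\]
Hence $\PP_H(\mathcal E_a)\ge\exp(-22\eps^2t(H,a)-23)$. Substituting in \eqref{eq:few} and summing over the covering ranges gives
\begin{equation}\label{eq:kraft}
\sum_{a\in Y\setminus H}\exp\big(-22\eps^2t(H,a)-23\big)\le s(1+\eps^2Q)\qquad\text{for every }H\subseteq Y.
\end{equation}

There are $m2^{m-1}$ pairs $(H,a)$ with $a\in Y\setminus H$. The pairs with a common value of $H\cup\{a\}$ refer to different arms of the same instance, so their values $t(H,a)$ sum to at most $P$. Thus the average of $t(H,a)$ over all pairs is at most $2P/m$. By \eqref{eq:kraft}, the average of the exponential is at most $2s(1+\eps^2Q)/m$. Jensen's inequality now yields
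\[
\exp\left(-\frac{44\eps^2P}{m}-23\right)\le\frac{2s(1+\eps^2Q)}m,
\]
which implies the stated bound.
\end{proof}

We can now establish the main result. Recall the definition of $\Lambda$ in \eqref{eq:Lambda}.

\begin{theorem}\label{thm:main}
Let $(X,\cR)$ be any range space with $n\ge2$ arms and net constant $\nu$. For all $\eps,\delta\in(0,1/8]$ and $0\le Q\le n/(200\eps^2)$,
\[
\max_{\emptyset\ne Y\subseteq X}\frac{P^*(Y)}{|Y|}=\Theta\left(\frac{\Lambda(\nu)}{\eps^2}\right).
\]
\end{theorem}

\begin{proof}
The upper bound is Corollary~\ref{cor:upper}, applied to each $Y$. For the lower bound, write the left-hand side as $z/\eps^2$. Lemma~\ref{lem:delta} gives $\log\frac1\delta\le400z$, and in particular $z\ge1/200$. By Proposition~\ref{prop:unions}(ii), there are $s$ and $Y$ such that $\cR^{\cup s}$ shatters $Y$ and $|Y|/s\ge\nu/C_0$. Lemma~\ref{lem:shatter}, applied to the range space $Y$, gives
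\[
\log\frac\nu{1+\eps^2Q}\le44z+24+\log C_0=O(z).
\]
Together these bounds show that $\Lambda(\nu)=O(z)$.
\end{proof}

\subsection{Geometric Range Spaces}

We use the following known results, in which $\alpha$ is small and boxes are axis-parallel.
\begin{itemize}
\item[(F1)] Every finite point set has $\alpha$-nets of size $O(\frac1\alpha)$ for halfspaces in $\RR^3$, and hence for intervals, halfplanes, and disks~\cite{MSW,Mat}. The size is $O(\frac1\alpha\log\log\frac1\alpha)$ for boxes in $\RR^2$ and $\RR^3$~\cite{AES}, and $O(\frac1\alpha\log\frac1\alpha)$ in bounded VC-dimension~\cite{HW}.
\item[(F2)] For every small $\alpha$, some finite point sets require $\alpha$-nets of size $\Omega(\frac1\alpha\log\log\frac1\alpha)$ for boxes in $\RR^2$, and $\Omega(\frac1\alpha\log\frac1\alpha)$ for boxes in $\RR^4$~\cite{PT}. Along a sequence $\alpha\to0$, some finite planar sets require size $\Omega(\frac1\alpha\log^{1/3}\frac1\alpha)$ for lines~\cite{BS}.
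\item[(F3)] For every $s$, some set of $\Omega(s\log s)$ points in $\RR^4$ is shattered by unions of $s$ halfspaces~\cite{CMK}.
\item[(F4)] In bounded VC-dimension, every finite set $X_0$ has a subset $X_1$ of size $O(\alpha^{-2}\log\frac1\alpha)$ such that the fractions of $X_0$ and of $X_1$ in any range differ by at most $\alpha/2$~\cite{VC}.
\end{itemize}

\begin{corollary}\label{cor:geometry}
Fix a class of ranges in Table~\ref{tab}, with its value $\nu_n$. For all large $n$ and all $0\le Q\le n/(200\eps^2)$, the maximum of $P^*(X)$ over $n$-point sets $X$ is $\Theta\left(\frac n{\eps^2}\Lambda(\nu_n)\right)$.

For triangles in the plane and $Q=0$, this maximum is $O\left(\frac n{\eps^2}\log\frac{\log n}\delta\right)$, and this bound is tight for infinitely many $n$.
\end{corollary}

\begin{proof}
If $\alpha<1/n$, then any $Y\subseteq X$ is its own $\alpha$-net, of size less than $1/\alpha$. So (F1) gives $\nu=O(\nu_n)$ in the first three rows of the table, and $\nu=O(\log n)$ for triangles. For convex sets we use $\nu\le n$. The upper bounds now follow from Corollary~\ref{cor:upper}.

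For the lower bounds, put $\nu_n:=\log^{1/3}n$ in the case of triangles. It suffices to find a set of $m\in[n/2,n]$ points that is shattered by unions of $s$ ranges, with $m/s=\Omega(\nu_n)$. We can then add arbitrary points to reach $n$, and combine Lemmas~\ref{lem:delta} and~\ref{lem:shatter} as in the proof of Theorem~\ref{thm:main}. For the first row, Lemma~\ref{lem:delta} alone is enough. A construction for boxes or halfspaces in one dimension also works in all higher dimensions.

For convex sets, take $n$ points in convex position and $s=1$. For halfspaces in $\RR^4$, apply (F3) with a suitable $s=O(n/\log n)$ and keep $n$ of the points.

For boxes in $\RR^2$ or $\RR^4$, let $\alpha=n^{-1/3}$, and let $X_0$ be the set from (F2). For triangles, take $\alpha$ from the sequence in (F2), let $n=\lceil\alpha^{-3}\rceil$, and let $X_0$ be the set for lines. The trace of a line on $X_0$ is also the trace of a thin triangle, so the bound on nets applies to triangles.

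In each of these three cases, (F4) gives a set $X_1\subseteq X_0$ of at most $n$ points. Every $\alpha/2$-net of $X_1$ is an $\alpha$-net of $X_0$, so $X_1$ has net constant $\Omega(\nu_n)$. By Proposition~\ref{prop:unions}(ii), some set of $m_0\le n$ points is shattered by unions of $s_0$ ranges, with $m_0/s_0=\Omega(\nu_n)$. This shattering uses finitely many bounded shapes. Take $c=\lfloor n/m_0\rfloor$ translates of the points and shapes, so far apart that no shape meets the points of another translate. The resulting $cm_0\in[n/2,n]$ points are shattered by unions of $cs_0$ ranges, as required.
\end{proof}

The last column of Table~\ref{tab} comes from the same constructions. For constant $\delta$, Corollary~\ref{cor:upper} gives $\eps^2P=O(n)$ once $1+\eps^2Q\ge\nu_n$. Conversely, if $\eps^2P\le Cn$, then Lemma~\ref{lem:shatter} gives $1+\eps^2Q\ge e^{-88C-24}\,m/s=\Omega(\nu_n)$.

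\section{Conclusion and Future Work}

When the queries are not known in advance, the sample complexity of bandit range searching is determined by the size of $\alpha$-nets. With no sampling at query time, each arm costs a logarithm of the net constant. With linear preprocessing, each query costs the net constant itself.

Theorem~\ref{thm:main} takes the worst case over subsets of the arms. A particular point set may be easier than its hardest subset, and we have not determined $P^*(X)$ for each individual $X$. Our guarantees also assume that the queries, or a family of bounded width containing them, are fixed independently of the scheme's answers. The optimal cost of a sequence of adaptively chosen queries remains open. Finally, it would be useful to implement the loop in $\Filter$ in near-linear time for rectangles and disks.

\appendix
\section{Missing Proof from Section~\ref{sec:prelim}}\label{app}

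\begin{proof}[Proof of Proposition~\ref{prop:unions}]
(i) Let $\cR^{\cup s}$ shatter a nonempty set $Y$, and let $N$ be a $\frac1{2s}$-net of $Y$ of size at most $2\nu s$. The set $Y\setminus N$ is the trace of a union of at most $s$ ranges. Each of these ranges misses $N$, and so has fewer than $|Y|/(2s)$ points of $Y$. Hence $|Y\setminus N|\le|Y|/2$, which gives $|Y|\le2|N|\le4\nu s$.

(ii) Let $\sigma:=\max_{s\ge1}\vc(\cR^{\cup s})/s$. We show that $\nu=O(\sigma)$. We use the net theorem~\cite{HW,BEHW} in the following form: there is a constant $C_2$ such that, for any family of VC-dimension at most $v$, where $v\ge1$, every finite set has a $\frac14$-net of size at most $C_2v$.

Fix a nonempty $Y\subseteq X$ and $\alpha\in(0,1]$. Put $Y_0:=Y$ and $h_i:=\alpha|Y|2^{-i-1}$. For $i=0,1,\dots$, as long as $Y_i\ne\emptyset$, do the following. Let $s_i:=\lfloor|Y_i|/h_i\rfloor$, and let $N_i$ be a $\frac14$-net of $Y_i$ for the family $\cR^{\cup s_i}$, of size at most $C_2\sigma s_i$. If $s_i=0$, take $N_i=\emptyset$. Start with $Z_i=Y_i$ and $Y_{i+1}=\emptyset$. While some range misses $N_i$ and has at least $h_i$ points of $Z_i$, move those points from $Z_i$ to $Y_{i+1}$.

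At most $s_i$ ranges are used in step $i$. Their union contains $Y_{i+1}$ and misses $N_i$, so $|Y_{i+1}|<|Y_i|/4$. The process therefore ends, and the final sets $Z_i$ partition $Y$. A range that misses $N:=\bigcup_iN_i$ has fewer than $h_i$ points in each $Z_i$, and hence fewer than $\alpha|Y|$ points in $Y$. Thus $N$ is an $\alpha$-net of $Y$, and
\[
|N|\le C_2\sigma\sum_{i\ge0}\frac{4^{-i}|Y|}{h_i}=\frac{4C_2\sigma}{\alpha}.
\]
So $\nu\le4C_2\sigma$, and (ii) holds with $C_0=4C_2$.
\end{proof}

\end{document}
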